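# The Limits of Infrequent Thompson Sampling in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The INFEX framework of Lee and Oh (2025) calls a base linear bandit algorithm on a sparse schedule and is otherwise greedy for the ridge estimator. Linear Thompson sampling (LinTS) loses a factor $\sqrt d$ through its inflated perturbations. A greedy step has no perturbation, so one might expect INFEX to recover part of this factor. We prove that, in the worst case, it does not. On a fixed arm set with gap $\Delta$, the greedy steps can miss the optimal arm until LinTS has been called $\tilde\Omega(d^3/\Delta^2)$ times, whatever the schedule. With exploration every $m$ steps, their worst-case regret is $\tilde\Theta(d^{3/2}\sqrt{mT})$, or $\tilde\Theta(md^3/\Delta)$ in gap-dependent form. No combination of a predetermined schedule and additional inflation improves on $d^{3/2}\sqrt T$ by more than logarithmic factors. The cause is a bias of $\tilde\Omega(\sqrt d)$ standard errors that LinTS creates in the ridge estimator. If the greedy steps instead use fresh rewards from the same arms, the best worst-case regret over periodic schedules is $\tilde\Theta(d^{5/4}\sqrt T)$.

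## 1 Introduction

In a stochastic linear bandit, an agent repeatedly selects a vector in $\mathbb R^d$ and observes a noisy linear function of it. Optimistic algorithms attain the minimax regret $\tilde\Theta(d\sqrt T)$ (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020). LinTS needs only one linear optimization per step, but it inflates its perturbations by about $\sqrt d$, and its guarantee is $\tilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017).

Lee and Oh (2025) proposed to replace most steps of such algorithms by greedy steps. Their regret bound for the resulting framework, INFEX, adds a burn-in cost to terms that are polylogarithmic in $T$. In their experiments, INFEX substantially improves on LinTS. They leave open the trade-off between the schedule and the minimax regret. They also ask whether a hybrid of Thompson sampling and greedy selection can be near-optimal for linear bandits, as it is for multi-armed bandits (Jin et al., 2023).

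There is a concrete reason to expect a gain. Running LinTS for $n$ steps costs about $d^{3/2}\sqrt n$, and $n$ well-placed samples identify an arm within about $d/\sqrt n$ of the best. This suggests a total regret of $d^{3/2}\sqrt n+dT/\sqrt n$, which is $d^{5/4}\sqrt T$ at $n=T/\sqrt d$. We therefore ask:

1. Do the greedy steps escape the extra dimension dependence of LinTS?
2. Can the schedule and the inflation be tuned so that INFEX beats LinTS in the worst case?
3. If not, does the obstacle lie in the arms that LinTS selects or in the way their rewards are used?

Our contributions are the following.

- **A lower bound for every schedule.** We construct one instance on which, with constant probability, neither kind of step selects the optimal arm during the first $\tilde\Theta(d^3/\Delta^2)$ calls to LinTS. The schedule may be random and adaptive (Theorem 1).
- **The exact trade-off.** A matching upper bound determines the worst-case regret of INFEX with LinTS under periodic schedules, up to logarithmic factors (Theorem 2).
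- **No gain from tuning.** The rate $d^{3/2}\sqrt T$ persists when the schedule is tuned jointly with any additional inflation (Theorem 3).
- **The source of the loss.** Playing each LinTS arm twice and reserving the second reward for the greedy steps gives the rate $d^{5/4}\sqrt T$, which is tight for this scheme (Theorem 4).

### 1.1 Related Work

**Infrequent exploration.** Lee and Oh (2025, Theorem 3) show that $\omega(\log T)$ exploratory steps are necessary for polylogarithmic regret. Setting the gap to $n^{-1/2}$ in their two-armed construction gives $\Omega(T/\sqrt n)$ regret with $n$ exploratory steps. Our concern is the dependence on $d$, which that construction does not address. Jin et al. (2023) randomize between a posterior sample and the empirical mean separately for each arm. Our results concern hybrids that make this choice once per step.

**The dimension dependence of LinTS.** Hamidi and Bayati (2020) show that estimation bias can give *uninflated* LinTS linear regret, using either changing arm sets or a parameter of norm about $\sqrt d$. We borrow their idea of placing the optimal arm in a direction where many small biases add up. Here the bias must be produced by *fully inflated* LinTS, on a fixed arm set with a bounded parameter. Jaiswal et al. (2026) prove a $d^{3/2}$ lower bound for tempered Thompson sampling, and our Lemma 4 is a bound of that type. Such bounds concern the sampled actions and do not cover greedy steps.

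Abeille et al. (2025) remove the inflation on smooth, strongly convex arm sets. Gopalan (2026) attains $O(d\sqrt T)$ on general arm sets with a redesigned sampler that separates estimation from sampling. Theorem 4 keeps LinTS unchanged and does not compete with that rate. Its convexity argument is close to Gopalan's.

**Bias under adaptive sampling.** Bandit algorithms bias sample means downward (Nie et al., 2018; Shin et al., 2019). Lattimore (2023) and Lin et al. (2023) construct adaptive designs that enlarge the estimation error in a single direction by a factor $\sqrt d$. We show that standard LinTS generates such a design for the ridge estimator by itself.

## 2 Problem Setting

An instance consists of a fixed finite list $\mathcal X$ of arms in the unit ball of $\mathbb R^d$, a parameter $\theta^*$ with $\|\theta^*\|\le1$, and a noise law. At step $t\le T$ the agent selects $X_t\in\mathcal X$ and observes $Y_t=X_t^\top\theta^*+\eta_t$, where $\eta_t$ is conditionally $1$-subGaussian. Ties are broken in favor of the arm listed first. We assume $d,T\ge2$.

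Let $x^*$ be the optimal arm and $\Delta$ its gap to the second best. The regret is
$$\mathcal R(T)=\sum_{t\le T}\mathrm{reg}_t,\qquad \mathrm{reg}_t=(x^*-X_t)^\top\theta^*.$$
An instance is *Gaussian* if its noise is i.i.d. centered Gaussian with variance in $[0,1]$. All our lower bounds use Gaussian instances.

## 3 Algorithmic Framework

For a data set of arms and rewards, define
$$V=I+\sum_iX_iX_i^\top,\qquad \hat\theta=V^{-1}\sum_iX_iY_i,\qquad \beta=1+\sqrt{\log\det V+2\log T}.$$
For $a\ge1$, the algorithm $\mathrm{LinTS}_a$ draws a fresh $\xi\sim\mathcal N(0,I)$ and maximizes $x^\top\tilde\theta$, where
$$\tilde\theta=\hat\theta+\rho V^{-1/2}\xi,\qquad \rho=a\beta .$$
The case $a=1$ is the algorithm analyzed by Lee and Oh, with Gaussian perturbations.

**INFEX.** At the steps of a schedule $\mathcal T_e$, the algorithm $\mathrm{INFEX}(\mathrm{LinTS}_a,\mathcal T_e)$ calls $\mathrm{LinTS}_a$. At every other step it maximizes $x^\top\hat\theta$, with $\hat\theta$ computed from all past data. The base algorithm may use either all past data or only its own, and our results hold for both conventions. A schedule is *adaptive* if the type of each step is chosen from the past, possibly at random, before $\xi$ is drawn.

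**Held-out variant.** The algorithm $\mathrm{HO}(a,m)$ works in epochs of length $m\ge2$. Epoch $j$ proceeds as follows.

1. $\mathrm{LinTS}_a$, using only its own data, selects $X^{(j)}$ and observes its reward. Let $V^{(j)}$ be the matrix it used.
2. The arm $X^{(j)}$ is played again. The new reward $Y'_j$ is hidden from $\mathrm{LinTS}_a$.
3. The other $m-2$ steps maximize $x^\top\check\theta_j$, where $\check\theta_j=(V^{(j)})^{-1}\sum_{i<j}X^{(i)}Y'_i$.

## 4 Theoretical Analysis

### 4.1 Notations and Definitions

Let $f(t)$ count the exploratory steps up to time $t$, and let $f^{-1}(n)$ be the time of the $n$-th one. We write $\mathcal R^E$ and $\mathcal R^G$ for the regret of the exploratory and greedy steps. Norms are Euclidean or operator norms, and $\|x\|_V^2=x^\top Vx$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

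### 4.2 Main Results

**Theorem 1 (Lower bound for every schedule).** *Let $a\ge1$, $n\ge d^4$ and $d\ge C\log n$. There is a Gaussian instance, depending only on $(a,d,n)$, whose gap satisfies*
$$\frac{c}{\log^2n}\cdot\frac{d^{3/2}/a+d}{\sqrt n}\;\le\;\Delta\;\le\;\frac{d^{3/2}}{\sqrt n},$$
*and which has the following property. For every $T\le e^d$ and every adaptive schedule, with probability at least $1/3$, $\mathrm{INFEX}(\mathrm{LinTS}_a,\mathcal T_e)$ does not select $x^*$ at any step $t\le T$ with $f(t)\le n$.*

**Theorem 2 (Matching upper bound).** *For $a\ge1$, $m\le T$ and every instance, $\mathrm{INFEX}(\mathrm{LinTS}_a,m\mathbb N)$ satisfies*
$$\mathbb E\mathcal R^E(T)\le Ca\,d^{3/2}\sqrt{T/m}\,\log T,\qquad 
\mathbb E\mathcal R^G(T)\le C\min\Big\{d^{3/2}\sqrt{mT}\log T,\ \frac{md^3\log^2T}{\Delta}\Big\}.$$

**Discussion of Theorems 1 and 2.** Take $a=1$, a period $m\ge2$ and $n=\lfloor T/m\rfloor$. When Theorem 1 applies, it gives
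$$\mathbb E\mathcal R^G(T)\ge\frac{\Delta T}{6}\ge c\max\Big\{\frac{d^{3/2}\sqrt{mT}}{\log^2T},\ \frac{md^3}{\Delta\log^4T}\Big\}.$$
Both bounds on the greedy regret in Theorem 2 are therefore tight up to logarithmic factors. Taking $n=T$ shows that no adaptive rule for switching between LinTS and greedy steps avoids $\tilde\Omega(d^{3/2}\sqrt T)$ regret.

The burn-in in Lee and Oh's analysis lasts at least until time $f^{-1}(\tau_{\mathsf{Alg}})$. Here $\tau_{\mathsf{Alg}}$ is $\tilde O(d^2/\Delta^2)$ for LinUCB and $\tilde O(d^3/\Delta^2)$ for LinTS. Theorem 1 has $n=\tilde\Theta(d^3/\Delta^2)$, so no sharper analysis can remove the extra factor $d$. It also shows that the period must multiply this term. That factor $m$ appears in their Table 1 but is missing from the LinTS entry of their Table 2.

The gap in Theorem 1 shrinks as $a$ grows, which suggests sampling more widely and less often. This does not help either.

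**Theorem 3 (No gain from tuning).** *Let $T\ge d^5$ and $d\ge C\log T$. For every $a\ge1$ and every predetermined schedule, there is a Gaussian instance on which $\mathrm{INFEX}(\mathrm{LinTS}_a,\mathcal T_e)$ has*
$$\mathbb E\mathcal R(T)\ge c\,d^{3/2}\sqrt T/\log^2T.$$

### 4.3 The Effect of Held-Out Rewards

**Theorem 4.** *(i) For $a\ge1$, $2\le m\le T$ and every Gaussian instance, $\mathrm{HO}(a,m)$ satisfies*
$$\mathbb E\mathcal R(T)\le C\big(a\,d^{3/2}\sqrt{T/m}\,\log T+d\sqrt{mT\log T}\big).$$
*For $a=1$ and $m=\lceil\sqrt d\rceil$, this is $O(d^{5/4}\sqrt T\log T)$.*

*(ii) Let $T\ge d^4$ and $d\ge C\log T$. For all $a\ge1$ and $m\ge2$, there is a Gaussian instance on which $\mathrm{HO}(a,m)$ has $\mathbb E\mathcal R(T)\ge c\,d^{5/4}\sqrt T$.*

Thus the arms that LinTS selects are informative enough for the calculation in the introduction. INFEX loses because its greedy steps reuse the rewards that guided the selection of those arms.

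**Table 1.** Worst-case regret over Gaussian instances, up to logarithmic factors, for $a=1$, $m\ge3$, $T\ge md^4$ and $d\ge C\log T$.

| Greedy estimator | Exploratory steps | Greedy steps | Best period | Best total |
|---|---|---|---|---|
| Ridge on all rewards | $d^{3/2}\sqrt{T/m}$ | $d^{3/2}\sqrt{mT}$ | constant | $d^{3/2}\sqrt T$ |
| Ridge on held-out rewards | $d^{3/2}\sqrt{T/m}$ | $d\sqrt{mT}$ | $\sqrt d$ | $d^{5/4}\sqrt T$ |

### 4.4 Sketch of Proof

We describe the instance of Theorem 1 and the intuition behind it. Let $p=d-2$, and name the basis vectors $e_{\mathrm s},e_0,e_1,\dots,e_p$. Set $\theta^*=(e_{\mathrm s}+e_0)/2$. For a small $\epsilon>0$, the arms are listed in this order:

| Arm | Vector | Mean reward |
|---|---|---|
| probe | $-e_{\mathrm s}$ | $-1/2$ |
| safe | $2\Delta e_{\mathrm s}$ | $\Delta$ |
| optimal | $4\Delta e_0$ | $2\Delta$ |
| cube arms, $z\in\{\pm1\}^p$ | $\epsilon(e_0+\sum_iz_ie_i)$ | $\epsilon/2$ |

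One play of the probe gives the safe arm an estimated reward of order $\Delta$, and the greedy steps settle on it. LinTS mostly selects cube arms, because the best of them collects a favorable perturbation from each of $p$ coordinates. All information about the optimal arm then comes from the intercept of a regression on the signs $z$.

The $p$ true slopes of this regression are zero, and each estimate is off by about one standard error. LinTS tilts each sign toward the corresponding error by about $1/\rho$. A fitted intercept equals the mean response minus the inner product of the mean covariate with the fitted slopes. All $p$ terms of this inner product tend to be positive, so the intercept is too low by about $p/\rho\approx\sqrt d/a$ standard errors. This hides the optimal arm from the greedy steps.

The proof must show that the bias keeps pace with the signal at *every* step, and that the feedback from the design matrix to the sampled signs remains stable. Stability holds because taking signs contracts small Gaussian correlations by the factor $2/\pi$. Appendix A gives the details.

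## 5 Conclusion

Infrequent exploration with the ridge estimator does not improve the worst-case dimension dependence of LinTS, and its burn-in of $\tilde\Theta(d^3/\Delta^2)$ exploratory steps is unavoidable. Held-out rewards recover a factor $d^{1/4}$ and no more.

Our construction uses exponentially many arms, large constants, and noise below the level assumed by the algorithm. It therefore does not conflict with the gains observed on small random instances. The rates for polynomially many arms, the case of under-inflated sampling, and the exact logarithmic factors are not determined here.

## Appendix A. Proof of Theorem 1

We use two Gaussian lemmas, proved in Appendix D.

**Lemma 1.** *Let $W\succ0$ be a $p\times p$ matrix whose diagonal entries all equal $v$. If $Z$ is Gaussian with any mean and with covariance at least $W^{-1}$, then $\|Z\|_1\ge p/(6\sqrt v)$ with probability at least $1-e^{-p/100}$.*

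**Lemma 2.** *Let $\gamma\sim\mathcal N(0,R)$, where $R$ has unit diagonal and $\|R-I\|\le\varrho\le1/2$. Then $z=\operatorname{sign}(u+\gamma)$ satisfies*
$$\big\|\mathbb Ez-\sqrt{2/\pi}\,u\big\|\le\|u\|^3,\qquad \|\mathbb Ezz^\top-I\|\le\tfrac2\pi\varrho+2\varrho^2+\|u\|^2 .$$

### A.1 Parameters and an Auxiliary Process

Let $\Lambda=\log n$, and let $c_0$ be a small absolute constant. In this appendix, $c$, $C$ and $O(\cdot)$ do not depend on $c_0$. Inequalities are asserted for $c_0$ small enough and $d/\Lambda$ large enough. Define
$$\nu=\frac{c_0}{\sqrt\Lambda},\qquad \kappa=\frac{20\nu}{a},\qquad h=\frac{c_0\nu^2\kappa^2p}{\Lambda}=\frac{400c_0^5\,p}{a^2\Lambda^3}.$$

- **Case 1: $h\ge1$.** Let $\lambda=n/h$, and let the noise be $\mathcal N(0,\nu^2)$.
- **Case 2: $h<1$.** Let $\lambda=20n$, and let the noise be zero.

Take the instance of Section 4.4 with
$$\epsilon=\lambda^{-1/2},\qquad \Delta=\frac{p\epsilon}{100\sqrt\Lambda}.$$
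Since $h\le c_0p$, we have $\lambda\ge p^3$, so all arms lie in the unit ball. Also $\epsilon/2\le\Delta$, so the gap is $\Delta$. It is within constant factors of $p\max\{1,\sqrt h\}/\sqrt{n\Lambda}$ and is at most $p^{3/2}/\sqrt n$. Once $c_0$ is fixed, this gives the bounds stated in the theorem.

Superscripts $\mathrm s$, $0$ and $\mathrm c$ denote the components along $e_{\mathrm s}$, $e_0$ and $(e_1,\dots,e_p)$.

Let $\bar\rho=2a\sqrt{p\Lambda}$ and $\ell=\lceil100\Lambda\bar\rho^2\rceil$. The *auxiliary process* follows the given schedule and computes the same estimates and perturbations as INFEX, but selects arms as follows.

- Step 1 plays the probe.
- Every later greedy step plays the safe arm.
- A later exploratory step plays the probe if the probe is at least as good as every cube arm for $\tilde\theta$ and has been played fewer than $\ell$ times. Otherwise it plays the cube arm with $z=\operatorname{sign}(\tilde\theta^{\mathrm c})$.

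Number the exploratory steps after step 1 by $j=1,2,\dots$, and stop just before number $n+1$. If fewer than $n$ occur by time $T$, append exploratory steps until there are $n$.

In this process $V$ is block diagonal, with a scalar block for $e_{\mathrm s}$ and a block for $(e_0,\dots,e_p)$. The second block is the same for LinTS and the greedy rule, under either data convention. Moreover,
$$\log\det V\le(p+1)\log(1+n)+\log(1+T+n).$$
Together with $T\le e^d$, this gives $\rho\le\bar\rho$ throughout.

At exploratory step $j$, let $z_j=\operatorname{sign}(\tilde\theta^{\mathrm c})$, whether or not a cube arm is played. Let $\iota_j$ indicate that a cube arm is played, so that $\sum_j(1-\iota_j)\le\ell$. Write the noise as $\nu\zeta_j$, with $\zeta_j=0$ in Case 2. With sums over $i\le j$, define
$$k_j=\sum\iota_i,\qquad N_j=\lambda+k_j,\qquad M_j=\sum\iota_iz_i,\qquad Q_j=\sum\iota_i(z_iz_i^\top-I),$$
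$$\bar S_j=(S^0_j,S_j)=\sum\iota_i\zeta_i(1,z_i),\qquad H_j=\frac1{N_j}\begin{pmatrix}0&M_j^\top\\M_j&Q_j\end{pmatrix},\qquad A_j=N_j(I+H_j).$$
The second block of $V$ is $A_j/\lambda$. The corresponding block of the ridge estimator is
$$\hat\vartheta_j=\frac12e_0-\frac{\lambda}{2N_j}(I+H_j)^{-1}e_0+\frac{\nu\sqrt\lambda}{N_j}(I+H_j)^{-1}\bar S_j. \tag{1}$$
The sum of the first two terms has norm at most $1/2$, because $A_j\succeq\lambda I$. Its $e_0$-component is at most $k_j/(2N_j)$, because $[(I+H_j)^{-1}]_{00}\ge1/(I+H_j)_{00}=1$.

**Proposition 1.** *With probability at least $0.98$, for all $0\le j\le n$,*
$$\text{(a) }A_j\succeq0.95N_jI,\qquad \text{(b) }\|\hat\vartheta_j\|\le\tfrac12+3\nu\sqrt p,\qquad \text{(c) }\hat\vartheta^0_j\le\tfrac1{20}.$$

The true intercept is $1/2$, and in Case 1 its final width $\|e_0\|_{V^{-1}}$ is $O(h^{-1/2})$. So (c) is an underestimate by $\Omega(\sqrt h)=\tilde\Omega(\sqrt d/a)$ widths.

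### A.2 Proof of Theorem 1

We show that, with probability at least $0.95$, every choice of the auxiliary process after step 1 is the one INFEX would make from the same history. Consider the following events.

- **(E1)** The conclusions of Proposition 1 hold.
- **(E2)** After step 1, both the greedy rule and LinTS always have $\hat\theta^{\mathrm s}\in[1/5,1]$.
- **(E3)** At each of the $n$ exploratory steps, $\tilde\theta^{\mathrm s}$ and $\tilde\theta^0$ are within $2\sqrt\Lambda$ conditional standard deviations of their means, $\|\xi\|\le2\sqrt d$, and $\epsilon\|\tilde\theta^{\mathrm c}\|_1\ge\rho p/(6\sqrt{N_{j-1}})$.
- **(E4)** In Case 1, at least $2h$ of the exploratory steps $j\in[3\lambda/4,\lambda]$ have $\xi^{\mathrm s}\le-1$.

For (E2), let $v\ge2$ be the scalar block of the relevant matrix $V$. By Lemma 5, with probability at least $0.999$ we always have
$$\big|\hat\theta^{\mathrm s}-\tfrac12(1-1/v)\big|\le\nu\sqrt{(\log v+14)/v}\le3\nu .$$
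For the last part of (E3), apply Lemma 1, noting that $(V^{-1})_{\mathrm{cc}}\succeq(V_{\mathrm{cc}})^{-1}$ and that $V_{\mathrm{cc}}$ has diagonal $N_{j-1}/\lambda$. Thus (E3) fails with probability at most $n(4n^{-2}+e^{-d/2}+e^{-p/100})\le0.01$. Event (E4) fails with probability at most $0.01$ by Chebyshev's inequality, since $p^3\le\lambda\le n$ and $h\le p$.

All four events hold together with probability at least $0.95$. Assume that they do.

**Greedy steps.** The safe arm has estimated reward at least $2\Delta/5$, and the probe has negative estimated reward. By (c), the optimal arm has estimated reward at most $\Delta/5$. By (b), every cube arm has estimated reward at most
$$\epsilon\sqrt{p+1}\,\big(\tfrac12+3\nu\sqrt p\big)\le\Delta/5.$$
Hence the greedy rule selects the safe arm.

**Exploratory steps.** Fix step $j$. Write $k=k_{j-1}$, $N=N_{j-1}$ and $w=\rho/\sqrt N$, and let $v$ be the scalar block used by LinTS. We first show
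$$N/\lambda\le2\rho^2\qquad\text{and}\qquad N/\lambda\le v. \tag{2}$$
Both are immediate if $k\le\lambda$, which always holds in Case 2. In Case 1 we have $N/\lambda\le1+h\le2h$. Whenever $k\ge\lambda/2$, part (a) gives $\rho^2\ge(p+1)\log1.425\ge p/3$. This proves the first inequality.

For the second, consider a step counted in (E4) at which $v\le2h$. At least $3\lambda/4-1-\ell\ge\lambda/2$ cube arms have been played by then, so $\rho^2\ge p/3$. The sampled reward of the probe is at least
$$\rho/\sqrt{2h}-1\ge\rho/(2\sqrt h).$$
By (b) and (E3), that of a cube arm is at most $5\rho p\epsilon\le5\rho\sqrt h/p$, which is smaller. The probe has been played at most $v\le2h<\ell$ times. So it is played again, and $v$ increases by one. By (E4), $v\ge2h$ after step $\lfloor\lambda\rfloor$, which proves (2).

The first part of (2) says $\epsilon\le\sqrt2\,w$. By (a), the standard deviation of $\tilde\theta^0$ is at most $1.03w/\epsilon$. By (b), $|\hat\vartheta^0_{j-1}|\le\sqrt p$. The sampled rewards therefore satisfy
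$$\begin{aligned}
\text{best cube arm:}&\quad \epsilon(\tilde\theta^0+\|\tilde\theta^{\mathrm c}\|_1)\ge w\big(p/6-\sqrt{2p}-3\sqrt\Lambda\big)\ge pw/7,\\
\text{optimal arm:}&\quad 4\Delta\tilde\theta^0\le4\Delta\big(\tfrac1{20}+2.06\sqrt\Lambda\,w/\epsilon\big)\le0.09\,pw,\\
\text{safe arm:}&\quad 2\Delta\tilde\theta^{\mathrm s}\le2\Delta\big(1+2\sqrt\Lambda\,\rho/\sqrt v\big)\le0.07\,pw .
\end{aligned}$$
The last line uses the second part of (2). Thus LinTS selects the probe or the best cube arm. Once the probe has been played $\ell$ times, $v>\ell$, and so $\tilde\theta^{\mathrm s}\ge1/5-2\sqrt\Lambda\,\bar\rho/\sqrt\ell\ge0$. The probe then loses to the best cube arm. Hence LinTS agrees with the auxiliary process.

**The first step.** If step 1 is exploratory, then $\tilde\theta=\rho\xi$. Suppose that $\|\xi\|\le2\sqrt d$ and $|\xi^0|\le2\sqrt\Lambda$. Then the cube arms and the optimal arm have sampled rewards at most $2\rho d\epsilon\le4\rho/\sqrt p$. So the probe is selected if also $\xi^{\mathrm s}<-4/\sqrt p$. These conditions hold together with probability at least $0.4$.

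If step 1 is greedy, all arms tie and the probe is selected. This gives LinTS its initial probe observation when data are shared. If LinTS uses only its own data, we additionally require its first call to select the probe. Its data set is empty at that call, so this has conditional probability at least $0.4$ by the same calculation. In that case the auxiliary process also plays the probe at this call, and the numbering $j=1,2,\dots$ and the LinTS part of (E2) start after it. The arguments above are unchanged.

In every case, one initial requirement of conditional probability at least $0.4$ suffices. Couple INFEX and the auxiliary process through the same noise, perturbations and schedule randomness. With probability at least $0.4-0.05>1/3$, the initial requirement and (E1)–(E4) all hold. The two processes then coincide by induction, and neither selects $x^*$. ∎

### A.3 Proof of Proposition 1

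In Case 2 we have $\bar S_j=0$, $A_j\succeq\lambda I\succeq\frac{20}{21}N_jI$ and $k_j/(2N_j)\le1/40$. The claims follow from the remarks after (1).

Consider Case 1. Put $q=\lambda/\sqrt p$, $K_j=j+q$ and $r_j=K_j/N_j$. From $h\ge1$, $n\ge p^4$ and $\ell\le p\Lambda/\kappa^2$, we obtain
$$\kappa^2p\ge\frac{\Lambda^2}{c_0^3},\qquad \nu^2p\ge1,\qquad \kappa^2q=\frac{n\Lambda^2}{c_0^3p^{3/2}}\ge\frac{p^{5/2}\Lambda^2}{c_0^3},\qquad p\ell\le\frac{\kappa q}{20}. \tag{3}$$
In particular $q+\ell\le\lambda/8$, and so $k_j/N_j\le r_j\le1$.

Call an index $j$ *regular* if
$$\|M_j\|\le\kappa K_j,\qquad \|Q_j\|\le\kappa K_j,\qquad \big|\|S_j\|^2-pj\big|\le pK_j/4,$$
$$|S_j^0|\le10\sqrt{\Lambda K_j},\qquad \|\bar S_j\|^2_{A_j^{-1}}\le\log\det(A_j/\lambda)+14.$$
The index $0$ is regular. At a regular index,
$$\|H_j\|\le2\kappa r_j,\qquad \|\bar S_j\|^2\le2pK_j,\qquad \|S_j\|^2\ge pK_j/4\ \text{ if }j\ge q. \tag{4}$$
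By (1) and (4), regularity implies (a) and (b).

**Step 1: the next sign vector.** Suppose $j$ is regular, and omit its subscript. Let $\mathbb E_j$ condition on everything before the perturbation of exploratory step $j+1$, and let $\mu_{j+1}=\mathbb E_jz_{j+1}$.

Dividing $\tilde\theta^{\mathrm c}$ by $\rho\sqrt{\lambda/N}$ shows that $z_{j+1}=\operatorname{sign}(u+\gamma)$, where $\gamma\sim\mathcal N(0,\Sigma)$ and
$$\Sigma=[(I+H)^{-1}]_{\mathrm{cc}}=I-Q/N+O(\kappa^2),$$
$$u=-\frac{\sqrt{\lambda/N}}{2\rho}\big[(I+H)^{-1}e_0\big]^{\mathrm c}+\frac{\nu}{\rho\sqrt N}\big[(I+H)^{-1}\bar S\big]^{\mathrm c}.$$
Since $[(I+H)^{-1}e_0]^{\mathrm c}=-M/N+O(\kappa^2r^2)$, the first term of $u$ has norm at most $0.55\kappa r/\rho$. Regularity gives $\|\bar S\|_{A^{-1}}\le4\beta$, so the second has norm at most $4.4\nu/a=0.22\kappa$. Hence $\|u\|\le0.8\kappa$.

Because $\nu\sqrt p\ge1$ and $r\le\sqrt r$, the first term is also at most $\frac{\nu}{\rho\sqrt N}\kappa\sqrt{pK}$ in norm. Therefore
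$$u=\frac{\nu}{\rho\sqrt N}\big(S+O(\kappa\sqrt{pK})\big).$$

The matrix $Q$ has zero diagonal, so $\Sigma_{ii}=1+O(\kappa^2)$. Rescale each coordinate to unit variance. This changes $u$ by $O(\kappa^2\|u\|)$ and gives a correlation matrix within $\kappa+O(\kappa^2)$ of $I$. Lemma 2 now yields
$$\|\mu_{j+1}\|\le0.7\kappa,\qquad \|\mathbb E_jz_{j+1}z_{j+1}^\top-I\|\le0.7\kappa, \tag{5}$$
and
$$\mu_{j+1}^\top S_j=\sqrt{\frac2\pi}\,\frac{\nu}{\rho\sqrt{N_j}}\big(\|S_j\|^2+O(\kappa pK_j)\big).$$
Using (4) and $\rho\le\bar\rho$ for $j\ge q$, and (4) and (5) for $j<q$, we get
$$\mu_{j+1}^\top S_j\ge\begin{cases}c\kappa\sqrt{p/\Lambda}\;K_j/\sqrt{N_j},& j\ge q,\\ -2\kappa\sqrt{pq},& j<q.\end{cases} \tag{6}$$

**Step 2: all indices are regular.** Stop the following five martingales at the first irregular index. The noise $\zeta_j$ is standard normal and independent of $(z_j,\iota_j)$ and the past. Before stopping, (5) gives $\mathbb E_{j-1}z_jz_j^\top\preceq2I$. Together with (3), these facts give the second moments below. The second row uses the Frobenius norm.

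| Increment at index $j$ | Second moment at most | Threshold $b_j$ | Crossing probability at most |
|---|---|---|---|
| $z_j-\mu_j$ | $p$ | $\kappa K_j/10$ | $100p/(\kappa^2q)$ |
| $z_jz_j^\top-\mathbb E_{j-1}z_jz_j^\top$ | $p^2$ | $\kappa K_j/10$ | $100p^2/(\kappa^2q)$ |
| $\iota_j\big(p(\zeta_j^2-1)+2\zeta_jz_j^\top S_{j-1}\big)$ | $CpK_j$ | $pK_j/5$ | $C\Lambda/p$ |
| $\iota_j\zeta_j$ | $1$ | $10\sqrt{\Lambda K_j}$ | $1/100$ |
| $(z_j-\mu_j)^\top S_{j-1}+\iota_j\zeta_j(z_j^\top M_{j-1}+p)$ | $C\kappa^2K_j^2$ | $\sqrt\Lambda\,K_j^{3/2}$ | $C\kappa^2$ |

The last column follows from Lemma 7, using $\sum_{j=1}^nK_j^{-2}\le1/q$ and $\sum_{j=1}^nK_j^{-1}\le\Lambda$. By Lemma 5, the last regularity condition holds for all $j$ with probability at least $0.999$. By (3), with probability at least $0.98$, this condition holds and no threshold is crossed. We work on that event.

Suppose $j\le n$ is the first irregular index. By (5) and the first two rows, accounting for at most $\ell$ probe steps,
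$$\max\{\|M_j\|,\|Q_j\|\}\le0.7\kappa j+0.1\kappa K_j+p\ell\le\kappa K_j.$$
The third martingale equals $\|S_j\|^2-pk_j$, so
$$\big|\|S_j\|^2-pj\big|\le pK_j/5+p\ell\le pK_j/4.$$
The fourth equals $S_j^0$. Hence $j$ is regular, a contradiction.

**Step 3: the bias.** Let $U_j$ be the fifth martingale. Expanding the increments of $M_j^\top S_j$ gives
$$M_j^\top S_j=\sum_{i<j}\mu_{i+1}^\top S_i+U_j-\sum_{i\le j}(1-\iota_i)z_i^\top S_{i-1}.$$
We have $|U_j|\le\sqrt\Lambda N_j^{3/2}$. The last sum is at most $p\ell\sqrt{2K_j}\le N_j^{3/2}$ in absolute value. By (6),
$$\sum_{i<j}\mu_{i+1}^\top S_i\ge c\kappa\sqrt{p/\Lambda}\;K_j^2/\sqrt{N_j}-C\kappa\sqrt p\,q^{3/2}.$$
Indeed, for $j\ge4q$ the indices $i\in[j/2,j)$ supply the first term. For $j<4q$ that term is itself $O(\kappa\sqrt p\,q^{3/2})$. Since $\sqrt p\,q^{3/2}\le\lambda^{3/2}$, we conclude that
$$M_j^\top S_j\ge N_j^{3/2}\big(c\kappa r_j^2\sqrt{p/\Lambda}-C\sqrt\Lambda\big).$$

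Now expand $(I+H)^{-1}=I-H+O(\kappa^2r^2)$ in the last term of (1). Omitting the subscript $j$,
$$\begin{aligned}
\hat\vartheta^0&\le\frac r2+\frac{\nu\sqrt\lambda}{N}\Big(S^0-\frac{M^\top S}{N}+C\kappa^2r^2\sqrt{pK}\Big)\\
&\le\frac r2+\nu\sqrt{\frac\lambda N}\Big(C\sqrt\Lambda-c\kappa r^2\sqrt{p/\Lambda}+C\kappa^2r^2\sqrt p\Big).
\end{aligned}$$
Since $\kappa\sqrt\Lambda\le20c_0$, the last term in parentheses is at most half the size of the negative term. Finally, $\nu\sqrt\Lambda=c_0$, $\nu\kappa\sqrt{p/\Lambda}=\sqrt{h/c_0}$ and $N/\lambda\le2h$. Thus
$$\hat\vartheta^0\le Cc_0+\frac r2-\frac{c\,r^2}{\sqrt{c_0}}\le C\sqrt{c_0}\le\frac1{20}.$$
This proves (c). ∎

## Appendix B. Proofs of the Upper Bounds

Let $J(\theta)=\max_{x\in\mathcal X}x^\top\theta$. The next lemma is proved in Appendix D.

**Lemma 3.** *Consider a call to LinTS at which $\|\hat\theta-\theta^*\|_V\le\rho$. Let $X$ be the selected arm, and let $\omega^2$ be the conditional expectation of $\|X\|^2_{V^{-1}}$.*

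1. *If $0<r\le\rho$, $\|b\|_V\le r$, $\Gamma\preceq r^2V^{-1}$ and $Z\sim\mathcal N(b,\Gamma)$, then $\mathbb EJ(\theta^*+Z)-J(\theta^*)\le24r\sqrt d\,\omega$.*
2. *$\|x^*\|_{V^{-1}}\le24\sqrt d\,\omega$.*
3. *The conditional expected regret of $X$ is at most $26\rho\sqrt d\,\omega$.*

Write $\omega_j$ for the value of $\omega$ at the $j$-th of $n$ calls. By Lemma 6 and the Cauchy–Schwarz inequality,
$$\beta\le C\sqrt{d\log T},\qquad \mathbb E\sum_{j\le n}\omega_j^2\le Cd\log T,\qquad \mathbb E\sum_{j\le n}\omega_j\le C\sqrt{nd\log T}. \tag{7}$$

### B.1 Proof of Theorem 2

By Lemma 5, with probability at least $1-2/T$, the estimators of LinTS and of the greedy rule always satisfy $\|\hat\theta-\theta^*\|_V\le\beta$. Call this event $\mathcal E$. Its complement contributes at most $4$ to the expected regret. The bound on $\mathcal R^E$ follows from Lemma 3(3) and (7).

Consider a greedy step $t>m$, and let $j=\lfloor t/m\rfloor$. The full design matrix $V_{t-1}$ dominates the matrix used at the $j$-th call. On $\mathcal E$, the greedy choice and Lemma 3(2) give
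$$\mathrm{reg}_t\le(X_t-x^*)^\top(\hat\theta_{t-1}-\theta^*)\le C\sqrt{d\log T}\,\big(\|X_t\|_{V_{t-1}^{-1}}+\sqrt d\,\omega_j\big).$$
Each $j$ corresponds to fewer than $m$ greedy steps. By (7) and Lemma 6,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t>m,\ t\text{ greedy}}\mathrm{reg}_t^2\Big]\le Cmd^3\log^2T.$$
The two bounds follow from the Cauchy–Schwarz inequality and from $\mathrm{reg}_t\le\mathrm{reg}_t^2/\Delta$. The first $m$ steps cost at most $2m$, which both bounds absorb. ∎

### B.2 Proof of Theorem 4(i)

Fix an epoch $j$. Condition on the history of LinTS before that epoch, and suppose that its confidence bound holds. Write $V=V^{(j)}$ and $Z=\check\theta_j-\theta^*$.

The held-out noises are independent of this history. So $Z$ is Gaussian with mean $b=-V^{-1}\theta^*$ and covariance at most $V^{-1}(V-I)V^{-1}\preceq V^{-1}$. Also $\|b\|_V\le1$. The greedy arm $X$ satisfies
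$$J(\theta^*+2Z)\ge2X^\top(\theta^*+Z)-X^\top\theta^*\ge2x^{*\top}(\theta^*+Z)-X^\top\theta^*,$$
which rearranges to
$$(x^*-X)^\top\theta^*\le J(\theta^*+2Z)-J(\theta^*)-2x^{*\top}Z.$$
Since $T\ge2$, we have $\rho\ge2$. Apply Lemma 3(1) to $2Z$ with $r=2$, and then Lemma 3(2). The expected right-hand side is at most
$$48\sqrt d\,\omega_j+2\|x^*\|_{V^{-1}}\le96\sqrt d\,\omega_j.$$
Together with Lemma 3(3), the epoch costs at most $(52\rho+96m)\sqrt d\,\omega_j$ in expectation. Sum over the $\lceil T/m\rceil\le2T/m$ epochs using (7). Failures of the confidence bound add at most $2$. ∎

## Appendix C. Proofs of the Remaining Lower Bounds

**Lemma 4.** *Suppose that INFEX or HO calls $\mathrm{LinTS}_a$ at $n$ predetermined steps, where $n\ge d^2$ and $d\ge C\log n$. There is a noiseless instance on which these steps have expected regret at least $c\min\{n,\,a\,d^{3/2}\sqrt n\}$.*

The proof is in Appendix D.

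### C.1 Proof of Theorem 3

Let $n=f(T)$, and let $R$ be the worst-case expected regret over Gaussian instances. If $n<d^4$, apply Theorem 1 with $d^4$ in place of $n$. It gives $R\ge cT/(d\log^2T)$, which suffices because $T\ge d^5$.

If $n\ge d^4$, Theorem 1 and Lemma 4 give
$$R\ge\frac{c\,(d^{3/2}/a+d)\,T}{\sqrt n\log^2T},\qquad R\ge c\min\{n,\,a\,d^{3/2}\sqrt n\}.$$
If the minimum is its second term, multiplying the bounds yields $R^2\ge cd^3T/\log^2T$. Otherwise, squaring the first bound and multiplying by the second yields
$$R^3\ge cd^2T^2/\log^4T\ge c\,(d^{3/2}\sqrt T)^3/\log^4T.$$
Either inequality proves the theorem. ∎

### C.2 Proof of Theorem 4(ii)

Let $n=\lceil T/m\rceil$, and define $R$ as above. All choices of HO depend on at most $2n$ rewards. We apply the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24).

Take $\mathcal X=\{\pm d^{-1/2}\}^d$, unit noise variance, and $\theta^*$ uniform on $\{\pm s\}^d$, where $s=\min\{d^{-1/2},\sqrt{d/n}/4\}$. Flipping one coordinate of $\theta^*$ changes every mean reward by $2s/\sqrt d$. The laws of the rewards used by HO then have Kullback–Leibler divergence at most $4ns^2/d\le1/4$.

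By Pinsker's inequality, each coordinate of each selected arm has the wrong sign with probability at least $0.3$. A wrong sign costs $2s/\sqrt d$. Hence every step has expected regret at least $c\min\{1,d/\sqrt n\}$, and
$$R\ge cT\min\{1,d/\sqrt n\}.$$
If $n\le d^3$, this is at least $cT/\sqrt d\ge cd^{5/4}\sqrt T$. If $n>d^3$, Lemma 4 gives $R\ge cd^{3/2}\sqrt n$, and multiplying the two bounds gives $R^2\ge cd^{5/2}T$. ∎

## Appendix D. Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

Since $\operatorname{tr}W=pv$, at least $p/2$ eigenvalues of $W$ are at most $2v$. Let $P$ project onto the corresponding eigenvectors. Then $W^{-1}\succeq P/(2v)$. So $\sqrt{2v}\,Z$ has the law of $P\xi+b$, where $\xi$ is standard Gaussian and $b$ is independent of $\xi$.

Condition on $b$. By symmetry of $\xi$,
$$\mathbb E\|P\xi+b\|_1\ge\mathbb E\|P\xi\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\sqrt{2/\pi}\operatorname{tr}P\ge0.398p.$$
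The map $\xi\mapsto\|P\xi+b\|_1$ is $\sqrt p$-Lipschitz. By Gaussian concentration, it falls below $p/4$ with probability at most $e^{-0.148^2p/2}\le e^{-p/100}$. Finally, $4\sqrt2<6$. ∎

### D.2 Proof of Lemma 2

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We have $\mathbb Ez_i=2\Phi(u_i)-1$. The first claim follows from $|2\Phi(x)-1-\sqrt{2/\pi}\,x|\le|x|^3$.

Let $b_{k,i}$ be the $k$-th coefficient of $x\mapsto\operatorname{sign}(u_i+x)$ in the orthonormal Hermite basis. Then $|b_{0,i}|\le|u_i|$, $b_{1,i}=2\varphi(u_i)\le\sqrt{2/\pi}$, and $|b_{k,i}|\le1$ for all $k$. For $i\ne i'$,
$$\mathbb Ez_iz_{i'}=\sum_{k\ge0}b_{k,i}b_{k,i'}R_{ii'}^k.$$
With $D_k=\operatorname{diag}(b_k)$, and $\circ$ denoting entrywise powers, this reads
$$\mathbb Ezz^\top-I=(b_0b_0^\top-D_0^2)+\sum_{k\ge1}D_k(R-I)^{\circ k}D_k.$$
The first term is a difference of positive semidefinite matrices of norm at most $\|u\|^2$, so its norm is at most $\|u\|^2$. The matrix $(R-I)^{\circ k}$ is a principal submatrix of $(R-I)^{\otimes k}$, so its norm is at most $\varrho^k$. Summing over $k$ proves the second claim. ∎

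### D.3 Proof of Lemma 3

(1) By Jensen's inequality we may assume $\Gamma=r^2V^{-1}$. Then $Z=rV^{-1/2}g$, where $g\sim\mathcal N(b',I)$ and $\|b'\|\le1$. Let $x(g)$ maximize $x^\top(\theta^*+\rho V^{-1/2}g)$. By convexity of $J$,
$$J(\theta^*+Z)-J(\theta^*)\le\frac r\rho\big(J(\theta^*+\rho V^{-1/2}g)-J(\theta^*)\big)\le r\,\|x(g)\|_{V^{-1}}\|g\|.$$
The arm selected by LinTS is $x(g)$ with $g\sim\mathcal N(u,I)$, where $u=V^{1/2}(\hat\theta-\theta^*)/\rho$ has norm at most one. Let $L$ be the density of $\mathcal N(b',I)$ with respect to $\mathcal N(u,I)$. Completing the square gives
$$\mathbb E_u\big[L^2\|g\|^2\big]=e^{\|b'-u\|^2}\big(d+\|2b'-u\|^2\big)\le e^4(d+9)\le24^2d.$$
By the Cauchy–Schwarz inequality, $\mathbb E_{b'}[\|x(g)\|_{V^{-1}}\|g\|]\le24\sqrt d\,\omega$.

(2) For $x^*\neq0$, apply (1) to the constant $Z=\rho V^{-1}x^*/\|x^*\|_{V^{-1}}$, and use $J(\theta^*+Z)-J(\theta^*)\ge x^{*\top}Z$.

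(3) The regret is at most $(X-x^*)^\top(\tilde\theta-\theta^*)$. Its expectation is at most $\rho\omega\sqrt{d+1}+\rho\|x^*\|_{V^{-1}}$. Now apply (2). ∎

### D.4 Proof of Lemma 4

In this proof, let
$$p=d-1,\qquad \lambda=n/p,\qquad \epsilon=\lambda^{-1/2},\qquad \Delta=\min\Big\{1,\frac{ap^{3/2}}{200\sqrt n}\Big\}.$$
The arms are $\Delta e_0$, listed first, and the cube arms $\epsilon\sum_iz_ie_i$ for $z\in\{\pm1\}^p$. They lie in the unit ball because $n\ge p^2$. Let $\theta^*=e_0$.

The matrix $V$ is block diagonal, $\hat\theta^{\mathrm c}=0$, and $\hat\theta^0\in[0,1]$. So the greedy steps always select $\Delta e_0$. Let $k$ count the cube arms played so far, and put $N=\lambda+k\le2n$. By Lemma 1 and a union bound, with probability at least $3/4$, every call to LinTS satisfies
$$\epsilon\big\|V_{\mathrm{cc}}^{-1/2}\xi^{\mathrm c}\big\|_1\ge\frac{p}{6\sqrt N},\qquad \|\xi^{\mathrm c}\|\le2\sqrt p.$$

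On this event, the Cauchy–Schwarz inequality shows that every selected cube arm has $\|X\|_{V^{-1}}^2\ge p/(288n)$. It therefore increases $\log\det V$ by at least $p/(576n)$. Consequently
$$\beta^2\ge1+\frac{kp}{576n}\ge\frac{pN}{576n}.$$
The best cube arm then has sampled reward at least
$$\frac{a\beta p}{6\sqrt N}\ge\frac{ap^{3/2}}{144\sqrt n}>\Delta.$$
Whenever $\xi^0\le0$, the optimal arm has sampled reward at most $\Delta$, so a cube arm is selected. The expected number of such selections is at least $n/2-n/4$, and each costs $\Delta$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 5** (Abbasi-Yadkori et al., 2011, Theorems 1 and 2). *Let $x_i$ be predictable vectors, let $\zeta_i$ be conditionally $1$-subGaussian, and let $A_j=\lambda I+\sum_{i\le j}x_ix_i^\top$. With probability at least $1-\delta$, for all $j$,*
$$\Big\|\sum_{i\le j}\zeta_ix_i\Big\|^2_{A_j^{-1}}\le\log\det(A_j/\lambda)+2\log(1/\delta).$$
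*In particular, with probability at least $1-1/T$, the ridge estimator always satisfies $\|\hat\theta-\theta^*\|_V\le\beta$.*

**Lemma 6** (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). *If $\|X_t\|\le1$ and $V_t=I+\sum_{i\le t}X_iX_i^\top$, then*
$$\sum_{t\le T}\|X_t\|^2_{V_{t-1}^{-1}}\le2\log\det V_T\le2d\log(1+T/d).$$

**Lemma 7** (Hájek–Rényi–Chow inequality; Chow, 1960, applied to $\|U_j\|^2$). *Let $U_j$ be a square-integrable martingale in a Euclidean space with $U_0=0$, and let $0<b_1\le\dots\le b_n$. Then*
$$\mathbb P\big(\exists j\le n:\|U_j\|\ge b_j\big)\le\sum_{j=1}^n\frac{\mathbb E\|U_j-U_{j-1}\|^2}{b_j^2}.$$
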